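# Very high voltage AC power networks: generic exactness of the second-order moment relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal AC power flow problem is NP-hard, yet the second level of the moment hierarchy is observed to solve many instances on which the first level fails. We prove a theorem of this kind in the very high voltage approximation of Bonnans. The network has arbitrary topology, lossy lines, no shunts or transformers, and a fixed reference voltage. Powers, voltages and line flows may be constrained, and the limit problem is assumed to satisfy Slater's condition. Either the cost is generic, or it involves active power only, with generic admittances, no ties between linear costs and positive nodal prices. Then, above a voltage that depends on the data, the problem has a single KKT point and the second-order relaxation is exact. It even suffices to add to the first-order relaxation a linear number of blocks of size at most 15. Under the same hypotheses the first-order gap need not tend to zero. With negative prices, all orders below $n/2$ can fail on a network of $n+1$ nodes.

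**Key-words:** Electrical networks, global optimization, asymptotic analysis, moment hierarchy, sums of squares, nodal prices.

**AMS subject classifications.** 90C22, 90C26, 90C31

## 1. Introduction

The optimal power flow problem asks for the cheapest operating state of an alternating current (AC) network. It can have several local solutions [5], and it is NP-hard [2], even on trees [14]. Its semidefinite relaxation [1], [13] is exact under suitable conditions for trees, direct current networks, and networks with phase shifters or special cycles [16], [17]. It can fail as soon as a line rating or a voltage bound is active [5], [15].

That relaxation is the first level of Lasserre's hierarchy [11]. Computations show that the second level, often imposed at a few nodes only, repairs many of these failures [7], [9], [10], [18]. To our knowledge, no theorem accounts for this on general meshed and congested networks. Nie [19] proves that the hierarchy generically stops at a finite order, but gives no bound on that order.

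We study the question in the asymptotic scheme of Bonnans [3], [4], where the voltage tends to infinity while the powers stay bounded. He used it to expand the solution of the loss minimization problem. We use it to obtain global certificates, for a problem with generation costs and line ratings. Our main result, Theorem 8.1, says that order two is exact at all sufficiently high voltages, whatever the size and topology of the network. It assumes a fixed reference voltage, no shunts or transformers, Slater's condition for the limit problem, and one of three conditions on the data. The most important of these covers the usual cost, in which reactive power is free. It requires generic admittances, no ties between linear costs, and positive prices at the nodes that control reactive power. The voltage threshold depends on the data.

The limit problem is convex, but this does not suffice. Cifuentes, Agarwal, Parrilo and Thomas [6], whose work is the closest in spirit, give conditions under which an exact first-order relaxation stays exact after a perturbation. Here the first-order gap may stay bounded away from zero. Moreover, when reactive power is free, the limit problem often has a continuum of solutions, and the choice among them is made by a quadratic form that can be indefinite. The proof has two ingredients. The losses of the network yield a degree-four bound on the linearization error. For generic admittances, the directions left free by the limit problem carry current only between nodes of equal price, and on them the quadratic form reduces to priced losses.

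Section 2 states the problem and its relaxations, and section 3 the asymptotic scheme. Section 4 constructs certificates at a fixed voltage. Section 5 analyzes the limit problem. Exactness is proved in section 6. Section 7 shows that the order cannot be lowered and that the price condition cannot be dropped. Section 8 restates the result in physical terms.

**Table of notations**

- $0,\dots,n$: nodes, $0$ being the reference,
- $y_{kl}$, $I_{kl}$, $S_{kl}$: admittance, current and power from $k$ to $l$,
- $V_k$, $J_k$, $P_k+\mathrm iQ_k$: voltage, injected current and injected power at $k$,
- $V^R$: reference voltage,
- $\pi_k$: complex price at $k$,
- $v$, $v_r$, $v_*$: values of the problem, of its relaxation of order $r$, and of its port relaxation,
- $\mathcal M_r$, $\mathcal M_*$: cones of certificates; $f\succeq g$ means $f-g\in\mathcal M_*$.

## 2. Setting of the optimal AC power flow problem

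The network is a connected graph. Each line $\{k,l\}$ has a complex admittance $y_{kl}=y_{lk}$ with $\operatorname{Re}y_{kl}>0$. The currents are
$$I_{kl}(V):=y_{kl}(V_k-V_l),\qquad J_k(V):=\sum_l I_{kl}(V).$$
We fix $V_0=V^R>0$ and set
$$P_k+\mathrm iQ_k:=V_k\overline{J_k(V)},\qquad S_{kl}:=V_k\overline{I_{kl}(V)},\qquad W_k:=|V_k|^2-(V^R)^2 .$$
The active powers add up to the losses:
$$\sum_{k=0}^nP_k=E(V):=\sum_{\{k,l\}}\operatorname{Re}y_{kl}\,|V_k-V_l|^2. \tag{1}$$
The problem is
$$(\mathcal P)\qquad
\begin{aligned}
&\operatorname{Min}\ F:=\sum_{k=0}^n\big(a_kP_k^2+c_kP_k+c'_kQ_k\big);\\
&P_k^\flat\le P_k\le P_k^\sharp,\quad Q_k^\flat\le Q_k\le Q_k^\sharp\quad(0\le k\le n);\\
&W_k^\flat\le W_k\le W_k^\sharp\quad(1\le k\le n);\qquad |S_{kl}|^2\le T_{kl}^2 .
\end{aligned}$$
Here $a_k\ge0$, and the usual case is $c'=0$. The bounds are finite. A lower bound may equal the upper bound, as for a fixed load, and we then speak of an equality. A rating $T_{kl}$ may be imposed at both ends of a line, at one end, or at neither.

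Write the constraints as polynomial inequalities $g_j\ge0$ in the real and imaginary parts of $V_1,\dots,V_n$, an equality counting as two inequalities. For $r\ge2$, let $\mathcal M_r$ be the cone of polynomials $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares and every term has degree at most $2r$. The relaxation of order $r$ is the semidefinite program
$$v_r:=\sup\{t\,;\ F-t\in\mathcal M_r\}\le v .$$
Its dual, the moment problem, minimizes $\mathbb L(F)$ over the linear functionals with $\mathbb L(1)=1$ and $\mathbb L\ge0$ on $\mathcal M_r$. The dual value lies between $v_r$ and $v$. The relaxation is *exact* if $v_r=v$.

We write $v_1$ for the value of the usual semidefinite relaxation. In it, the monomials of degree at most two are replaced by the entries of a positive semidefinite moment matrix, and the cost and ratings are kept as convex functions of the resulting powers.

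Order two involves a matrix of size $(n+1)(2n+1)$. We will need much less. A *port* is a node $k$, or an end $(k,l)$ of a line. For $h\in\mathbb C^{n+1}$ with $h_0=0$, the variables of port $p$ are
$$\xi_p(h):=(h_k,J_k(h))\quad\text{or}\quad \xi_p(h):=(h_k,I_{kl}(h)),$$
viewed in $\mathbb R^4$. Each constraint is a polynomial in $\xi_p(V-V^R)$ for one port $p$, to which we assign it.

The form $E$ is positive definite on $\{h_0=0\}$. Choose $C_0$ such that $|\xi_p(h)|^2\le C_0E(h)$ for all $p$, and choose $R>0$ with $R\ge C_0\sum_kP_k^\sharp$. By (1), the polynomial $b_p:=R-|\xi_p(V-V^R)|^2$ satisfies
$$b_p=\Big(R-C_0\sum_kP_k^\sharp\Big)+C_0\sum_k(P_k^\sharp-P_k)+\big(C_0E-|\xi_p|^2\big). \tag{2}$$
Thus $b_p\ge0$ is a redundant constraint.

Let $\mathcal M^p$ be the cone of order two in the four variables of port $p$, generated by $b_p$ and the constraints assigned to $p$. The *port relaxation* is defined by
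$$\mathcal M_*:=\{\text{nonnegative polynomials of degree}\le2\}+\sum_p\mathcal M^p,\qquad v_*:=\sup\{t\,;\ F-t\in\mathcal M_*\}.$$
It has one block of size $2n+1$ and, for each port, a bounded number of blocks of size at most 15. By (2), $\mathcal M_*\subset\mathcal M_2$, so that
$$v_*\le v_2\le v .$$

## 3. The very high voltage approximation

Following [3], we take $V^R=\varepsilon^{-1/2}$ and let $\varepsilon\downarrow0$. The admittances, costs, power bounds and ratings are fixed, and so is $R$. The voltage bounds are
$$W_k^\flat=w_k^\flat-\beta_k^\flat/\varepsilon,\qquad W_k^\sharp=w_k^\sharp+\beta_k^\sharp/\varepsilon,\qquad \beta_k^\flat,\beta_k^\sharp\ge0 .$$
Bounds on $|V_k|$ proportional to $V^R$, as in [3], correspond to $w^\flat=w^\sharp=0$. A voltage bound is *remote* if its coefficient $\beta$ is positive. We call the resulting problem $(\mathcal P_\varepsilon)$.

The relaxations are invariant under affine changes of variables. We put
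$$V=\varepsilon^{-1/2}+\varepsilon^{1/2}x,\qquad x_0=0 .$$
Then $b_p=R-\varepsilon|\xi_p(x)|^2$, and
$$P_k+\mathrm iQ_k=(1+\varepsilon x_k)\overline{J_k(x)},\qquad S_{kl}=(1+\varepsilon x_k)\overline{I_{kl}(x)},\qquad W_k=2\operatorname{Re}x_k+\varepsilon|x_k|^2. \tag{3}$$

We call $P_k$, $Q_k$, $W_k$ (for $k\ge1$), $\operatorname{Re}S_{kl}$ and $\operatorname{Im}S_{kl}$ the *observables*, and denote them by $z_i$. Let $\xi_i$ stand for the variables of the port of $z_i$. By (3),
$$z_i(x)=A_i(x)+\varepsilon B_i(x),\qquad |A_i|\le2|\xi_i|,\qquad |B_i|\le|\xi_i|^2, \tag{4}$$
where $A_i$ is a linear form and $B_i$ a quadratic form in $\xi_i$.

As functions of $z$, the cost is convex and the $g_j$ are concave. The *limit problem* $(\mathcal P_0)$ is obtained by setting $\varepsilon=0$ in (4) and deleting the remote bounds. It is convex. We assume Slater's condition, which plays the role of the directional qualification of [3]:

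**(H1)** The equalities of $(\mathcal P_0)$ are linearly independent, and some feasible point of $(\mathcal P_0)$ satisfies all its other constraints strictly.

Let $L(z):=F(z)-\sum_jm_jg_j(z)$. A *KKT pair* of $(\mathcal P_\varepsilon)$, $\varepsilon\ge0$, consists of a feasible $\hat x$ and multipliers $m\ge0$, vanishing on the inactive constraints, such that $\hat x$ is a critical point of $L(z(x))$. For an equality only the difference of the two multipliers matters. We normalize them so that the smaller one equals 1.

Given a KKT pair, put $\hat z:=z(\hat x)$ and $\theta:=\nabla L(\hat z)$. Expanding $L$ gives, for all $z$,
$$F(z)-F(\hat z)=\sum_jm_jg_j(z)+\sum_i\kappa_i(z_i-\hat z_i)^2+\sum_i\theta_i(z_i-\hat z_i). \tag{5}$$
Here $\kappa_i=a_k$ for $z_i=P_k$. For the two components of a rated $S_{kl}$, $\kappa_i$ is the multiplier of the rating. Otherwise $\kappa_i=0$. We also associate with the pair the quadratic form
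$$H(d):=\sum_i\theta_iB_i(d).$$

**Lemma 3.1.** *The feasible sets of $(\mathcal P_\varepsilon)$ are uniformly bounded in $x$. If (H1) holds, then:*

*(i) For small $\varepsilon$, $(\mathcal P_\varepsilon)$ has a solution, every local solution is a KKT point, and $v(\mathcal P_\varepsilon)\le v(\mathcal P_0)+O(\varepsilon)$.*

*(ii) Every sequence of KKT pairs with $\varepsilon\to0$ has a subsequence converging to a KKT pair of $(\mathcal P_0)$.*

*Proof.* At a feasible point, (3) and $b_p\ge0$ give $|J_k(x)|\le|P_k+\mathrm iQ_k|+R/2$. The map $x\mapsto J(x)$ is injective, because $\operatorname{Re}\sum_kx_k\overline{J_k(x)}=E(x)$. Boundedness follows. In particular, the remote bounds are inactive for small $\varepsilon$.

By (H1) and convexity, the Mangasarian–Fromovitz condition holds at every feasible point of $(\mathcal P_0)$, the equalities being treated as such. Robinson's stability theorem [20] then says that each such point is within $O(\varepsilon)$ of the feasible set of $(\mathcal P_\varepsilon)$. This gives existence and the estimate of the value.

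The data converge in $C^1$ on bounded sets, and cluster points of feasible points are feasible for $(\mathcal P_0)$. The qualification condition is open, so it holds at all feasible points for small $\varepsilon$. This completes (i).

In (ii) the multipliers are bounded. Otherwise, dividing by their norm and passing to the limit would contradict the qualification condition. We may therefore pass to the limit in the KKT system. □

## 4. Mathematical tools

In this section $\varepsilon$ is fixed, with $0<\varepsilon\le1/R$. Let $\hat x$ be a point with $b_p(\hat x)\ge0$ for all $p$. We consider the following polynomials in $x$:
$$d:=x-\hat x,\qquad \Delta_i:=z_i(x)-z_i(\hat x),\qquad \rho_i:=\Delta_i-A_i(d),$$
$$N_i(d):=\tfrac12A_i(d)^2-4R\varepsilon|\xi_i(d)|^2 .$$
We also set $t_0:=\frac1{12}\sqrt{\varepsilon/R}$.

The next lemma turns an active bound into a quadratic penalty without leaving degree four. The multiplier in (iii) is a linearized form of the multipliers $(1-g)^{2k}$ used in [22].

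**Lemma 4.1.** *For every observable:*

*(i) $\rho_i^2\preceq4R\varepsilon|\xi_i(d)|^2$.*

*(ii) $\Delta_i^2\succeq N_i(d)$.*

*(iii) If a bound on $z_i$ is active at $\hat x$, so that it reads $g:=\pm\Delta_i\ge0$, then $g\succeq t_0N_i(d)$.*

*Proof.* Let $p$ be the port of $z_i$. All certificates below belong to $\mathcal M^p$.

(i) Write $B_i=\langle\xi_i,G\xi_i\rangle$, with $G$ symmetric of norm at most 1. Put $\zeta:=\xi_i(x+\hat x)$ and $\eta:=\xi_i(d)$. Then $\rho_i=\varepsilon\langle\zeta,G\eta\rangle$. By Lagrange's identity,
$$|\zeta|^2|\eta|^2-\langle\zeta,G\eta\rangle^2=|\zeta|^2\big(|\eta|^2-|G\eta|^2\big)+\big(|\zeta|^2|G\eta|^2-\langle\zeta,G\eta\rangle^2\big)$$
is a sum of squares. By the parallelogram law,
$$4R-\varepsilon|\zeta|^2=2b_p(x)+2b_p(\hat x)+\varepsilon|\eta|^2 .$$
Multiplying this by $\varepsilon|\eta|^2$, we obtain $\rho_i^2\preceq\varepsilon^2|\zeta|^2|\eta|^2\preceq4R\varepsilon|\eta|^2$.

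(ii) Use (i) and the identity $\Delta_i^2-\frac12A_i(d)^2+\rho_i^2=\frac12(A_i(d)+2\rho_i)^2$.

(iii) Let $\ell:=\pm A_i(d)$, with the same sign as in $g$. Since $2\ell g=\ell^2+g^2-\rho_i^2$, we have
$$g=g\,(1-t_0\ell)^2+t_0(\ell^2+g^2-\rho_i^2)-t_0^2\ell^2g. \tag{6}$$
It remains to bound the last term. Put $s:=\sqrt{R/\varepsilon}$, so that $s\ge R$. By (4), for all values of the port variables,
$$|z_i|\le s+(s^{-1}+\varepsilon)|\xi_i|^2=2s+R-\big(1+(s\varepsilon)^{-1}\big)b_p .$$
In particular $|z_i(\hat x)|\le3s$. Hence $6s-g$ is the sum of a nonnegative quadratic polynomial and a positive multiple of $b_p$. It follows that
$$t_0^2\ell^2g\preceq6st_0^2\ell^2=\tfrac12t_0\ell^2 .$$
So (6) gives $g\succeq t_0(\frac12\ell^2-\rho_i^2)$, and we conclude by (i). □

**Theorem 4.2.** *Let $(\hat x,m)$ be a KKT pair of $(\mathcal P_\varepsilon)$, with $0<\varepsilon\le1/R$. Let $\tilde m_i$ be the sum of the multipliers of the lower and upper bounds on $z_i$ (zero for a line observable). Whenever $0\le t_i\le\kappa_i+t_0\tilde m_i$ for all $i$, we have*
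$$F-F(\hat z)\succeq\varepsilon H(d)+\sum_it_iN_i(d). \tag{7}$$
*If the quadratic form on the right is positive definite, then $\hat x$ is the unique global solution and $v_*=v_2=v$.*

*Proof.* The quadratic polynomial $\sum_i\theta_i\Delta_i$ vanishes at $\hat x$ together with its gradient. It therefore equals $\varepsilon H(d)$.

In (5), the terms $m_jg_j$ of the ratings belong to $\mathcal M_*$. Let $U_i$ be the sum of $\kappa_i\Delta_i^2$ and of the terms $m_jg_j$ of the bounds on $z_i$. A bound with a positive multiplier is active, so Lemma 4.1 gives $U_i\succeq(\kappa_i+t_0\tilde m_i)N_i$. Also $U_i\succeq0$. By convex combination $U_i\succeq t_iN_i$, which proves (7).

The last assertion holds because $\mathcal M_*$ contains the nonnegative quadratic polynomials, and its elements are nonnegative on the feasible set. □

## 5. Study of the limit problem

Consider a KKT pair of $(\mathcal P_0)$. We define
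$$\mathcal B:=\{i\,;\ \kappa_i>0\ \text{or}\ \tilde m_i>0\},\qquad \mathcal C:=\{d\,;\ d_0=0,\ A_i(d)=0\ \text{for all } i\in\mathcal B\}.$$
By our normalization, $\mathcal B$ contains all the observables fixed by an equality. We need the following analogue of Robinson's strong second-order condition [21]:

**(H2)** For every KKT pair of $(\mathcal P_0)$, $H(d)>0$ for all $d\in\mathcal C\setminus\{0\}$.

It does not require uniqueness of the solution, uniqueness of the multipliers or strict complementarity. The purpose of this section is to prove (H2) under natural assumptions.

We group the components of $\theta$ as follows:
$$\pi_k:=\theta_{P_k}+\mathrm i\theta_{Q_k},\qquad \pi_{kl}:=\pi_k+\theta_{\operatorname{Re}S_{kl}}+\mathrm i\theta_{\operatorname{Im}S_{kl}},\qquad\gamma_k:=\theta_{W_k}.$$
The real and imaginary parts of $\pi_k$ are the *nodal prices* of active and reactive power. We have $\pi_{kl}=\pi_k$ unless the rating of $S_{kl}$ has a positive multiplier. In that case every $d\in\mathcal C$ satisfies $I_{kl}(d)=0$. Thus, on every line,
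$$d\in\mathcal C,\ d_k\ne d_l\quad\Longrightarrow\quad\pi_{kl}=\pi_k,\ \ \pi_{lk}=\pi_l. \tag{8}$$
The stationarity condition says that the linear form
$$\Lambda(h):=\sum_i\theta_iA_i(h)=\sum_{\{k,l\}}\operatorname{Re}\big[y_{kl}(\pi_{kl}-\pi_{lk})(h_k-h_l)\big]+2\sum_{k\ge1}\gamma_k\operatorname{Re}h_k \tag{9}$$
vanishes for all $h$ with $h_0=0$.

**Lemma 5.1.** *For every KKT pair of $(\mathcal P_0)$ and every $d$ with $d_0=0$,*
$$H(d)=\frac12\sum_{\{k,l\}}\operatorname{Re}\big[y_{kl}(\pi_{kl}+\pi_{lk})\big]|d_k-d_l|^2-\sum_{\{k,l\}}\operatorname{Im}\big[y_{kl}(\pi_{kl}-\pi_{lk})\big]\operatorname{Im}(d_k\bar d_l). \tag{10}$$

*Proof.* By (3),
$$H(d)=\sum_{\{k,l\}}\operatorname{Re}\big[y_{kl}(\pi_{kl}\bar d_k-\pi_{lk}\bar d_l)(d_k-d_l)\big]+\sum_{k\ge1}\gamma_k|d_k|^2 .$$
On each line,
$$2(\pi_{kl}\bar d_k-\pi_{lk}\bar d_l)(d_k-d_l)=(\pi_{kl}+\pi_{lk})|d_k-d_l|^2+(\pi_{kl}-\pi_{lk})\big(|d_k|^2-|d_l|^2+2\mathrm i\operatorname{Im}(d_k\bar d_l)\big).$$
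So the two sides of (10) differ by $\frac12\Lambda(h)$ with $h_k=|d_k|^2$, which is zero. □

The first sum in (10) is the price of the active and reactive losses. The second is created by congestion and has no definite sign. We now show that it generically vanishes on $\mathcal C$.

Let $\Phi:=\sum_k(c_kA_{P_k}+c_k'A_{Q_k})$. If $i\notin\mathcal B$, then $\theta_i$ is just the linear cost coefficient of $z_i$, namely $c_k$, $c_k'$ or $0$. Hence, for some real numbers $\lambda_i$,
$$\Lambda=\Phi+\sum_{i\in\mathcal B}\lambda_iA_i. \tag{11}$$
With $\theta$ and $\lambda$ held fixed, (11) is an identity in the admittances.

For any set $\mathcal D$ of observables, let $M_{\mathcal D}(y)$ be the real matrix whose rows are $\Phi$ and the $A_i$, $i\in\mathcal D$. Its entries are affine in $(\operatorname{Re}y,\operatorname{Im}y)$. We call $y$ *regular* if, for each $\mathcal D$, the rank of $M_{\mathcal D}(\cdot)$ attains its maximum at $y$.

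Choose for each $\mathcal D$ a minor of that maximal order which does not vanish identically, and take the product of these minors. The irregular $y$ lie in the zero set of this nonzero polynomial. The polynomial depends only on the graph and on $(c,c')$. It does not depend on the loads, the bounds, the ratings or $a$.

**Lemma 5.2.** *Let $y$ be regular. For every KKT pair of $(\mathcal P_0)$ and every $d\in\mathcal C$, we have $\pi_k=\pi_l$ on each line where $d_k\ne d_l$, and*
$$H(d)=\sum_{\{k,l\}:\ d_k\ne d_l}\operatorname{Re}(\pi_ky_{kl})\,|d_k-d_l|^2. \tag{12}$$

*Proof.* Let $\dot y$ be any complex variation of the admittances, and put $M(t):=M_{\mathcal B}(y+t\dot y)$. By (11) and stationarity, $(1,\lambda)M(0)=0$. Since $d\in\mathcal C$, (11) also gives $\Phi(d)=0$, so $M(0)d=0$.

By regularity, $M(t)$ has constant rank near $t=0$. Its kernel therefore depends smoothly on $t$, and there is a smooth curve $d(t)$ with $d(0)=d$ and $M(t)d(t)=0$. Differentiate this relation and multiply it on the left by $(1,\lambda)$. Using (9) and (11), we get
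$$0=(1,\lambda)M'(0)d=\sum_{\{k,l\}}\operatorname{Re}\big[\dot y_{kl}(\pi_{kl}-\pi_{lk})(d_k-d_l)\big].$$
As $\dot y$ is arbitrary, $(\pi_{kl}-\pi_{lk})(d_k-d_l)=0$ on every line. Together with (8), this gives the first assertion. Each term of the second sum in (10) vanishes, and (12) follows. □

**Theorem 5.3.** *Hypothesis (H2) holds in each of the following cases. Conditions on prices are required for every KKT pair of $(\mathcal P_0)$.*

*(A) (Generic cost.) The vector $(c,c')$ lies outside a certain finite union of hyperplanes, which depends only on the graph and on $y$.*

*(B) (Cost of active power only.) We have $c'=0$ and $y$ is regular. The nodes with $a_k=0$ and $P_k^\flat<P_k^\sharp$ have pairwise distinct $c_k$. Finally, $\operatorname{Re}\pi_k>0$ at each node with $Q_k^\flat<Q_k^\sharp$.*

*(C) (Uniform lines.) All admittances have the same argument, $a_k>0$ at each node with $P_k^\flat<P_k^\sharp$, and $\operatorname{Re}[y_{kl}(\pi_k+\pi_l)]>0$ on each line.*

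*Proof.* (A) As $J$ is injective, the linear map $(c,c')\mapsto\Phi$ is onto the space of linear forms in $x$. For each $\mathcal D$ such that the $A_i$, $i\in\mathcal D$, span a proper subspace, exclude a hyperplane containing the preimage of that subspace. By (11), $\Phi$ belongs to the span of the $A_i$, $i\in\mathcal B$. This span is therefore the whole space, and $\mathcal C=\{0\}$.

(B) Let $d\in\mathcal C\setminus\{0\}$. The lines with $d_k\ne d_l$ form a nonempty graph. Let $\Gamma$ be one of its connected components. By Lemma 5.2, the price has a constant value $\pi_\Gamma$ on $\Gamma$. Every line that meets $\Gamma$ and has $I_{kl}(d)\neq0$ belongs to $\Gamma$. Hence
$$\sum_{k\in\Gamma}J_k(d)=0,\qquad \operatorname{Re}\sum_{k\in\Gamma}d_k\overline{J_k(d)}=\sum_{\{k,l\}\in\Gamma}\operatorname{Re}y_{kl}\,|d_k-d_l|^2>0. \tag{13}$$

Suppose that $\operatorname{Re}J_k(d)\ne0$ at some node of $\Gamma$. By the first relation in (13), this happens at two nodes at least. At both of them $P_k\notin\mathcal B$, so that $a_k=0$, $P_k^\flat<P_k^\sharp$ and $c_k=\operatorname{Re}\pi_\Gamma$. This contradicts the assumption that such costs are distinct.

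By the second relation in (13), some $k\in\Gamma$ then has $\operatorname{Im}J_k(d)\neq0$. At this node $Q_k\notin\mathcal B$, so that $Q_k^\flat<Q_k^\sharp$ and $\operatorname{Im}\pi_k=c_k'=0$. Therefore $\pi_\Gamma$ is real and positive. This holds for every component, so every term of (12) is positive.

(C) All the $P_k$ belong to $\mathcal B$, so $\operatorname{Re}J(d)=0$ for $d\in\mathcal C$. Write $y_{kl}=\omega|y_{kl}|$. Then $\operatorname{Re}(\omega d)$ is harmonic for the weights $|y_{kl}|$ and vanishes at node 0, hence everywhere. Thus $\operatorname{Im}(d_k\bar d_l)=0$ on each line. We conclude by (8) and (10). □

**Remark.** The price condition in (B) can often be read from one solution of $(\mathcal P_0)$. It holds if each node with $Q_k^\flat<Q_k^\sharp$ operates above $P_k^\flat$ at a positive marginal cost, since then $\operatorname{Re}\pi_k\ge2a_kP_k+c_k>0$. Prices at fixed loads, and all reactive prices, may have any sign.

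## 6. Exactness of the relaxation

**Theorem 6.1.** *Assume (H1) and (H2). There exist $\varepsilon_0>0$ and $\alpha>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $(\mathcal P_\varepsilon)$ has exactly one KKT point $x^\varepsilon$. This point is its only local or global solution, and*
$$F-v(\mathcal P_\varepsilon)-\alpha\varepsilon|x-x^\varepsilon|^2\in\mathcal M_*. \tag{14}$$
*In particular $v_*=v_2=v$. Every solution $\mathbb L$ of the moment problem associated with $\mathcal M_*$ or $\mathcal M_2$ satisfies $\mathbb L(x)=x^\varepsilon$.*

*Proof.* We first show that, for some $\alpha>0$ and all small $\varepsilon$, every KKT point $\hat x$ satisfies
$$F-F(\hat z)\succeq\alpha\varepsilon|x-\hat x|^2. \tag{15}$$
Otherwise there are $\varepsilon_\nu\to0$ and KKT pairs $(x^\nu,m^\nu)$ for which (15) fails with $\alpha=1/\nu$. By Lemma 3.1, we may assume that they converge to a KKT pair of $(\mathcal P_0)$. Let $\mathcal B$ and $H$ be associated with the limit pair, and $H^\nu$ with $(x^\nu,m^\nu)$. Then $H^\nu\to H$.

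By (H2) and compactness of the unit sphere (Finsler's lemma), there are $K,\delta>0$ such that
$$H(d)+K\sum_{i\in\mathcal B}A_i(d)^2\ge2\delta|d|^2\quad\text{for all } d .$$
Take $t_i:=2K\varepsilon_\nu$ for $i\in\mathcal B$, and $t_i:=0$ otherwise. For $i\in\mathcal B$, one of $\kappa_i^\nu$ and $\tilde m_i^\nu$ has a positive limit, while $t_0$ is of order $\sqrt{\varepsilon_\nu}$. These $t_i$ are therefore admissible in Theorem 4.2 for large $\nu$. The right-hand side of (7) equals
$$\varepsilon_\nu\Big[H^\nu(d)+K\sum_{i\in\mathcal B}A_i(d)^2-8KR\,\varepsilon_\nu\sum_{i\in\mathcal B}|\xi_i(d)|^2\Big].$$
For large $\nu$ it exceeds $\delta\varepsilon_\nu|d|^2$ by a nonnegative quadratic form. This contradiction proves (15).

By (15), every KKT point is the unique global solution. By Lemma 3.1, a KKT point exists and every local solution is one. This proves uniqueness and (14).

Finally, an optimal $\mathbb L$ has $\mathbb L(F)=v$. So (14) gives $\mathbb L(|x-x^\varepsilon|^2)=0$, and $\mathbb L(x)=x^\varepsilon$ by the Cauchy–Schwarz inequality. □

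Without (H2), the gap still tends to zero.

**Theorem 6.2.** *Assume (H1) only. Then $v_*$, $v_2$ and $v$ are all equal to $v(\mathcal P_0)+O(\varepsilon)$.*

*Proof.* We first bound $|x|^2$ within $\mathcal M_*$. Let $D>0$ exceed the absolute values of all the power bounds. Let $z_i$ be one of the $P_k$ or $Q_k$, and write $\ell:=A_i(x)$ and $\rho:=z_i-\ell$. The polynomial
$$(D-z_i)(D+\ell)^2+(D+z_i)(D-\ell)^2=2D\,(D^2+\rho^2-z_i^2)$$
belongs to $\mathcal M_*$. By Lemma 4.1(i) with $\hat x=0$, we get
$$\ell^2\preceq2z_i^2+2\rho^2\preceq2D^2+16R\varepsilon|\xi_i(x)|^2 .$$
The sum of the left-hand sides over these observables is the positive definite form $|J(x)|^2$. For small $\varepsilon$ it absorbs the last terms. Hence $|x|^2\preceq C$, with $C$ independent of $\varepsilon$.

Now write (5) for a KKT pair of $(\mathcal P_0)$, and substitute $z_i=A_i(x)+\varepsilon B_i(x)$. Since $\Lambda=0$, the last sum equals $\varepsilon H(x)$. Thus
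$$F-v(\mathcal P_0)\succeq\varepsilon H(x)\succeq-\varepsilon\|H\|\,|x|^2\succeq-\varepsilon\|H\|\,C .$$
So $v_*\ge v(\mathcal P_0)-O(\varepsilon)$. Lemma 3.1(i) gives the upper bound on $v$. □

## 7. Sharpness of the results

We first show that order two cannot be replaced by order one. The example is of the same type as the two-node example of [5].

**Proposition 7.1.** *There is a network with two nodes, satisfying (H1) and (B), for which $\liminf_{\varepsilon\downarrow0}(v-v_1)\ge1$.*

*Proof.* Take $y_{01}=1/(1+2\mathrm i)$ and $F=2P_0+P_1$. Impose $|P_0|,|P_1|,|Q_0|\le10$, $|Q_1|\le1$, $W_1\le0$, and a remote lower voltage bound. Write $\overline{J_1(x)}=p+\mathrm iq$ and $\lambda:=\varepsilon(p^2+q^2)$. Then
$$P_0=-p,\quad Q_0=-q,\quad P_1=p+\lambda,\quad Q_1=q+2\lambda,\quad W_1=2p+4q+5\lambda,\quad F=\lambda-p .$$

In the limit problem $\lambda=0$. The point $(p,q)=(-1,0)$ is strictly feasible. The solution is $(2,-1)$, with value $-2$ and active prices 2 and 1.

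For any admittance, each row of $M_{\mathcal D}$ is a multiple of $A_{P_1}$, $A_{Q_1}$ or $A_{W_1}$. Here these three forms on $\mathbb R^2$ are pairwise independent, so $y$ is regular. Thus (H1) and (B) hold, and $v\to-2$ by Theorem 6.2.

The first-order relaxation replaces the definition of $\lambda$ by $\lambda\ge\varepsilon(p^2+q^2)$. For small $\varepsilon$ it accepts $(p,q,\lambda)=(5,-5,2)$, whose cost is $-3$. □

We next show that the price condition cannot be dropped from (B), even if the order is raised. We use a star, as in the hardness proof of [14], and the following theorem of Grigoriev [8] and Laurent [12]. For odd $n$, there is a linear functional $\mathcal E$ on the real functions of $u\in\{-1,1\}^n$ such that $\mathcal E(1)=1$ and
$$\mathcal E(q^2)\ge0\ \ \text{if }\deg q\le\tfrac{n-1}2,\qquad \mathcal E\Big(q\sum_ku_k\Big)=0\ \ \text{if }\deg q\le n-2. \tag{16}$$

**Theorem 7.2.** *Let $n\ge5$ be odd. Consider a star with center 0, leaves $1,\dots,n$ and any admittances with positive real parts. Take remote voltage bounds, no ratings, and*
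$$F=-P_0+\sum_{k\ge1}c_kP_k,\qquad |P_0|\le2n,\quad|Q_0|\le\tfrac12,\qquad |P_k|,|Q_k|\le1\ \ (k\ge1),$$
*where the $c_k$, $k\ge 1$, are positive and distinct. Then (H1) holds, and there is $\delta>0$ such that*
$$v-v_r\ge\delta\varepsilon\qquad\text{for all small }\varepsilon\text{ and all }2\le r<n/2 .$$

*Proof.* The point $x=0$ is strictly feasible for $(\mathcal P_0)$. Below, sums run over the leaves. Put $\varrho_k:=\operatorname{Re}(1/y_{0k})>0$. By (1) and (3), on bounded sets of $x$,
$$F=\sum_k(1+c_k)P_k-\varepsilon\sum_k\varrho_k(P_k^2+Q_k^2)+O(\varepsilon^2). \tag{17}$$
Set $F_\varepsilon:=-\sum_k(1+c_k)-2\varepsilon\sum_k\varrho_k$.

At a feasible point, $|\sum_kQ_k|\le\frac12+O(\varepsilon)\le\frac23$. Since a sum of $n$ signs is odd, some leaf has $|Q_k|\le1-\frac1{3n}$. Therefore
$$v\ge F_\varepsilon+\frac{\varepsilon}{3n}\min_k\varrho_k-O(\varepsilon^2). \tag{18}$$

The power injected at leaf $k$ depends only on $x_k$. By the implicit function theorem, for each sign $u_k$ there is a value $x_k(u_k)$, bounded as $\varepsilon\to0$, at which $P_k=-1$ and $Q_k=u_k$. The map $u\mapsto x(u)$ is affine on the cube. Define $\mathbb L(f):=\mathcal E(f(x(u)))$. By (17), $\mathbb L(F)=F_\varepsilon+O(\varepsilon^2)$.

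It remains to check that $\mathbb L\ge0$ on $\mathcal M_r$. The constraints at a leaf are nonnegative functions of a single sign, hence affine. At the center, $P_0$ and $Q_0$ are affine in $u$, with $P_0=n+O(\varepsilon)$ and $Q_0=-\sum_ku_k+O(\varepsilon)$. So each $g_j(x(u))$ is a multiple of $\sum_ku_k$ plus an affine function that is nonnegative on the cube. Such a function is a nonnegative combination of $1$ and of the functions $1\pm u_k=\frac12(1\pm u_k)^2$.

Since $r\le(n-1)/2$, (16) gives $\mathbb L(q^2g_j)\ge0$ for $\deg q\le r-1$, and $\mathbb L(q^2)\ge0$ for $\deg q\le r$. Hence $v_r\le\mathbb L(F)$, and we conclude by (18). □

In this example $\operatorname{Re}\pi_0=-1$. When $y$ is regular, all the other requirements of (B) are met. The example also shows that the rate $O(\varepsilon)$ in Theorem 6.2 cannot be improved.

## 8. Back to the physical problem

We have $\varepsilon|x-x^\varepsilon|^2=|V-V^\varepsilon|^2$, where $V^\varepsilon$ is the voltage associated with $x^\varepsilon$. Theorems 5.3 and 6.1 therefore give our main result.

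**Theorem 8.1.** *Consider problem $(\mathcal P)$ on any connected network, with voltage bounds as in section 3. Assume (H1) and one of the conditions (A), (B), (C) of Theorem 5.3. Then there is $\alpha>0$ such that, for all sufficiently large $V^R$, the problem has exactly one KKT point $\hat V$, and*
$$F(V)-F(\hat V)-\alpha|V-\hat V|^2\in\mathcal M_*\subset\mathcal M_2 .$$
*The port relaxation and the second-order relaxation are exact, and the first moments of their optimal moment solutions equal $\hat V$.*

Under these hypotheses, and at such voltages:

(a) a local method that converges to a KKT point finds the global solution, whichever lines are congested;

(b) global optimality can be certified by a semidefinite program with one block of size $2n+1$ and a linear number of blocks of size at most 15;

(c) in case (B), two solutions of the limit problem differ only by currents inside zones of uniform positive price. Indeed, by (5) their difference lies in $\mathcal C$. By (12), the losses in those zones supply the curvature that the cost lacks.

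**Concluding Remark.** We have not bounded the voltage threshold in terms of the size of the network, and we do not claim that a given industrial network lies above it. For a given KKT point, Theorem 4.2 provides a sufficient test in the form of a linear matrix inequality in the $t_i$. Shunts, transformers and a variable reference voltage are outside our model. The last of these would need a new argument, since the powers are then no longer close to linear functions of the variables.
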